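\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of the Testing Condition for Posterior Distributions in a Class of Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the testing condition of Wang and Srivastava for hidden Markov models, under weaker assumptions. The tests threshold a single statistic, and the proof needs no filter stability, no extended Markov chain, and no local entropy bound. We also derive their two corollaries. The hypotheses of the second, a Bernstein-von Mises theorem, turn out to be incompatible, and we prove a version that applies to smooth models.
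\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) describes dependent observations through an unobserved Markov chain. We consider HMMs with a known finite state space and a Euclidean parameter $\theta$. The large sample behavior of the posterior distribution of $\theta$ can be read off from tests that separate the true value $\theta_0$ from alternatives at distance $\epsilon$, with error probabilities at most $e^{-Kn\epsilon^2}$ \cite{GGV,GV}. The main theorem of Wang and Srivastava \cite[Theorem 3.1]{WS} asserts that such tests exist down to the scale $\epsilon\asymp n^{-1/2}$. Our purpose is to give a simpler proof of that theorem.

The closest work is \cite{WS} itself, and we know of no other proof under its assumptions. Building on Le Gland and Mevel \cite{LM} and Hu \cite{Hu}, its authors adjoin the prediction filter to the observations and use filter stability to prove a transportation inequality for the extended sequence. They then construct tests in three stages: against a point, against a small ball, and against a union of shells, each covered at its own scale. Gassiat and Rousseau \cite{GR} and Vernet \cite{Ve} use tests that separate the laws of a fixed number of consecutive observations. To return from these laws to the parameter one needs an inverse inequality, which \cite{WS} does not assume; see \cite{GR,PLRH} for such inequalities under structural conditions. For smooth HMMs, local asymptotic normality (LAN) was proved by Bickel and Ritov \cite{BR}, and a Bernstein-von Mises theorem by de Gunst and Shcherbakova \cite{dGS}.

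Our proof uses one statistic: the log likelihood ratio against $\theta_0$, maximized over the initial hidden state and over a $1/n$-net of the whole parameter space. Three observations suffice. First, the likelihood is a positive sum over hidden paths, so its logarithm inherits the Lipschitz constant of the log emission densities. This replaces the filter analysis. Second, the maximum over the initial state makes the statistic subadditive up to a constant, so the Kullback-Leibler rate bounds its mean from below at every sample size. Third, under the assumptions of \cite{WS} this mean is at least of order $n\epsilon\gtrsim\sqrt n$, while the entire net costs only $O(\log n)$. Balls and shells are therefore unnecessary. The second observation also supplies an estimate missing from \cite{WS}, where the uniform convergence of the normalized divergence, assumed without a rate, is applied at distances that shrink with $n$.

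The individual tools are classical. Maximizing over the initial state to obtain subadditivity is due to Leroux \cite{Le}. Paying the logarithm of the size of a Kullback-Leibler net is the device of Yang and Barron \cite{YB}, and maximized likelihoods with logarithmic penalties are standard in HMM order estimation \cite{GB,FP}. The passage from a transportation inequality to concentration is Marton's \cite{Ma}. Our contribution is the way these are combined with the sum over paths.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} lists the assumptions, compares them with those of \cite{WS}, and states the results. All proofs are in Section \ref{sec:proof}, and none of them uses a result of \cite{WS}.

\section{Setup and Background}
\label{sec:pre}

For $\theta\in\Theta\subset\mathbb{R}^d$, let $(X_t)_{t\ge1}$ be a stationary Markov chain on $\cX=\{1,\dots,S\}$ with transition matrix $Q_\theta$ and marginal law $r_\theta$. Given the chain, the observations $Y_t$ are independent elements of a metric space $(\cY,d_\cY)$, and $Y_t$ has density $g_\theta(\cdot\mid X_t)$ with respect to a $\sigma$-finite measure $\mu$. These functions are jointly measurable in their arguments and $\theta$. We write $y_1^n=(y_1,\dots,y_n)$ and give $\cY^n$ the metric $d_{l_1}(y_1^n,\tilde y_1^n)=\sum_t d_\cY(y_t,\tilde y_t)$.

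The densities of $Y_1^n$ for the chain started at $a\in\cX$ and for the stationary chain are
\begin{equation}
\label{eq:lik}
p_\theta(y_1^n\mid a)=\sum_{x_1^n:\,x_1=a}\ \prod_{t=1}^{n-1}Q_\theta(x_t,x_{t+1})\prod_{t=1}^n g_\theta(y_t\mid x_t),
\qquad
p_\theta(y_1^n)=\sum_{a}r_\theta(a)\,p_\theta(y_1^n\mid a).
\end{equation}
Let $\PP_\theta$ and $\EE_\theta$ refer to the stationary model, let $\PP_\theta^{(n)}$ be the law of $Y_1^n$, and put $l_n(\theta)=\log p_\theta(Y_1^n)$. Given the earlier observations, a block of consecutive observations has a density that is a convex combination of the $p_\theta(\cdot\mid a)$, as one sees by conditioning on the first hidden state of the block. If $y$ is the concatenation of blocks $u_1,\dots,u_b$, it follows that
\begin{equation}
\label{eq:block}
\prod_{i=1}^b\min_a p_\theta(u_i\mid a)\ \le\ p_\theta(y)\ \le\ \prod_{i=1}^b\max_a p_\theta(u_i\mid a).
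\end{equation}

The assumptions involve the following inequality.

\begin{definition}
A probability measure $P$ on a metric space belongs to $T_1(C)$ if $W_1(P,\nu)\le\sqrt{2CH(\nu\mid P)}$ for every probability measure $\nu$. Here $W_1$ is the infimum of the expected distance over all couplings, and $H$ is the Kullback-Leibler divergence.
\end{definition}

\noindent We use it only through a standard consequence, whose short proof is included below.

\begin{lemma}[Marton's argument \cite{Ma}]
\label{lem:marton}
If $P\in T_1(C)$ and $F$ is $L$-Lipschitz, then $F$ is $P$-integrable and
\[
P\Big(F\le\int F\,dP-u\Big)\le\exp\Big(-\frac{u^2}{2CL^2}\Big),\qquad u>0.
\]
\end{lemma}

\section{Main results}
\label{sec:main}

We make the following assumptions. As in \cite{WS}, the constants are common to all $\theta\in\Theta$.

\begin{enumerate}[label=$(A_{\arabic*})$]
\item\label{a1} There is $C_H>0$ such that $\PP_\theta^{(n)}\in T_1(nC_H)$ on $(\cY^n,d_{l_1})$ for all $n$ and $\theta$.
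\item\label{a2} The hidden chain is ergodic at $\theta_0$: $Q_{\theta_0}^m(a,a')\to r_{\theta_0}(a')$ as $m\to\infty$, for all $a,a'\in\cX$.
\item\label{a3} The emission densities are positive, and there is $L>0$ such that, for all $\theta,y,y',a,a'$,
\[
|\log g_\theta(y\mid a)-\log g_\theta(y'\mid a')|\le\tfrac L2\{d_\cY(y,y')+1_{a\ne a'}\}.
\]
\item\label{a4} The true value $\theta_0$ is an interior point of the compact set $\Theta$.
\item\label{a5} The limit $J(\theta_1\mid\theta_2)=\lim_n n^{-1}\EE_{\theta_1}\{l_n(\theta_1)-l_n(\theta_2)\}$ exists for all $\theta_1,\theta_2\in\Theta$.
\item\label{a6} For some $\kappa_1,\kappa_2>0$ and all $\theta_1,\theta_2\in\Theta$,
\[
\kappa_1\|\theta_1-\theta_2\|_2\le J(\theta_1\mid\theta_2)\le\kappa_2\|\theta_1-\theta_2\|_2 .
\]
\end{enumerate}

Each assumption is implied by the one with the same number in \cite{WS}. Assumptions \ref{a1} and \ref{a4} are unchanged. In \ref{a2} we have dropped both conditions on the prediction filter, as well as ergodicity away from $\theta_0$. The third assumption of \cite{WS} says that $(y,p)\mapsto\log\sum_a p(a)g_\theta(y\mid a)$ is $L/2$-Lipschitz for the metric $d_\cY+\|\cdot\|_{\mathrm{TV}}$, and \ref{a3} is its restriction to point masses $p$. (We normalize total variation to be at most one; the other convention doubles $L$.) In \ref{a5} we need neither uniform convergence nor a formula for $J$. In \ref{a6} we have dropped the restriction $\kappa_2\le2\kappa_1$.

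\begin{theorem}[Testing Condition]
\label{thm:test}
Suppose that \ref{a1}--\ref{a6} hold, and that $\epsilon_n>0$ satisfies $\epsilon_n\to0$ and $(n\epsilon_n^2)^{-1}=O(1)$. There are constants $K,j_0>0$ and tests $\phi_{n,j}$ such that, for all $n\ge1$, all $j\ge j_0$, and all $\theta\in\Theta$ with $\|\theta-\theta_0\|_2>j\epsilon_n$,
\begin{equation}
\label{eq:test}
\EE_{\theta_0}(\phi_{n,j})\le e^{-Kn\epsilon_n^2j^2},
\qquad
\EE_\theta(1-\phi_{n,j})\le e^{-Kn\|\theta-\theta_0\|_2^2}\le e^{-Kn\epsilon_n^2j^2}.
\end{equation}
Moreover, for each fixed $j\ge j_0$ and all large $n$, the same bounds hold for the single sequence $\phi_n=\phi_{n,j_0}$.
\end{theorem}

This contains \cite[Theorem 3.1]{WS}, with prefactor $C'=1$ and with the shell $j\epsilon_n<\|\theta-\theta_0\|_2\le2j\epsilon_n$ enlarged to the whole exterior of the ball. The tests constructed in \cite{WS} depend on $j$, although the notation in the statement suppresses this. The last sentence of Theorem \ref{thm:test} covers the reading in which they do not. No single sequence can work for all $n$ and $j$ at once, since letting $j\to\infty$ in the first bound would force $\phi_n=0$ almost surely.

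We next state the two corollaries of \cite{WS}. For a prior $\Pi_n$, the posterior $\Pi_n(\cdot\mid Y_1^n)$ is the probability measure proportional to $p_\theta(Y_1^n)\,\Pi_n(d\theta)$.

\begin{corollary}[Posterior Convergence]
\label{cor:rate}
In the setting of Theorem \ref{thm:test}, fix $k>1$, write $F_\theta=l_n(\theta_0)-l_n(\theta)$, and let
\[
B_n=\big\{\theta\in\Theta:\ \EE_{\theta_0}F_\theta\le n\epsilon_n^2,\ \ \EE_{\theta_0}|F_\theta-\EE_{\theta_0}F_\theta|^k\le(n\epsilon_n^2)^{k/2}\big\}.
\]
Suppose that $\Pi_n(B_n)>0$ and that, for all sufficiently large integers $j$,
\begin{equation}
\label{eq:prior}
\Pi_n(\theta:\ j\epsilon_n<\|\theta-\theta_0\|_2\le2j\epsilon_n)\le e^{Kn\epsilon_n^2j^2/2}\,\Pi_n(B_n).
\end{equation}
Then $\EE_{\theta_0}\Pi_n(\|\theta-\theta_0\|_2\ge M_n\epsilon_n\mid Y_1^n)\to0$ whenever $M_n\to\infty$.
\end{corollary}

\begin{corollary}[Bernstein-von Mises theorem]
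\label{cor:bvm}
Suppose that \ref{a1}--\ref{a6} hold and that the prior has a continuous positive density $\pi$ on $\Theta$. Let $I_{\theta_0}$ be positive definite and put $\Delta_n=n^{-1/2}I_{\theta_0}^{-1}l_n'(\theta_0)$. Assume the LAN condition: under $\PP_{\theta_0}$, $\Delta_n$ converges in law to $N_d(0,I_{\theta_0}^{-1})$ and, for each $h\in\mathbb{R}^d$,
\begin{equation}
\label{eq:lan}
l_n(\theta_0+h/\sqrt n)-l_n(\theta_0)=h^\top I_{\theta_0}\Delta_n-\tfrac12h^\top I_{\theta_0}h+o_{\PP_{\theta_0}}(1).
\end{equation}
Then
\begin{equation}
\label{eq:bvm}
\EE_{\theta_0}\big\|\Pi_n\{\sqrt n(\theta-\theta_0)\in\cdot\mid Y_1^n\}-N_d(\Delta_n,I_{\theta_0}^{-1})\big\|_{\mathrm{TV}}\to0 .
\end{equation}
\end{corollary}

The linear lower bound in \ref{a6}, inherited from \cite{WS}, describes nonregular models. For example, let $S=1$, $\Theta=[0,1]$, and $\cY=C[0,1]$ with the uniform metric, let $\mu$ be Wiener measure, and let $g_\theta(y)=e^{y(\theta)-\theta/2}$. Each observation is then a Brownian motion whose unit drift stops at time $\theta$. Here $L=2$ and $J(\theta_1\mid\theta_2)=|\theta_1-\theta_2|/2$, and \ref{a1} follows from the Gaussian transportation inequality and tensorization \cite{DGW}. Thus the hypotheses of Theorem \ref{thm:test} can be met.

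They cannot be met together with LAN. Take $\epsilon_n=n^{-1/2}$ and $\|h\|_2>j_0$. By \eqref{eq:typeI} below, the level of $\phi_{n,j_0}$ tends to zero, while by \eqref{eq:test} its power at $\theta_0+h/\sqrt n$ is at least $1-e^{-K\|h\|_2^2}>0$. This contradicts the contiguity that \eqref{eq:lan} implies by Le Cam's first lemma. Hence Corollary \ref{cor:bvm}, like \cite[Corollary 3.3]{WS}, applies to no model. Our proof of it does not exploit this fact, and with one further argument it gives the following version, which allows $J$ to be quadratic near $\theta_0$.

\begin{proposition}
\label{prop:bvm}
In Corollary \ref{cor:bvm}, the lower bound in \ref{a6} may be replaced by the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $\inf\{J(\theta\mid\theta_0):\|\theta-\theta_0\|_2\ge\eta\}>0$ for every $\eta>0$;
\item $r_\theta(a)\ge r_*>0$ for all $a\in\cX$ and all $\theta$ in a neighborhood of $\theta_0$;
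\item the expansion \eqref{eq:lan} holds with any convergent sequence $h_n$ in place of $h$.
\end{enumerate}
\end{proposition}

\section{Proofs}
\label{sec:proof}

\subsection*{Proof of Lemma \ref{lem:marton}}

If $P(A)>0$, then $\nu=P(\cdot\mid A)$ satisfies $H(\nu\mid P)=-\log P(A)$. Taking for $A$ a large ball, we see that $P$ is at finite $W_1$ distance from a measure with bounded support, so $F$ is integrable. Taking $A=\{F\le\int F\,dP-u\}$, which we may assume has positive probability, we get
\[
u\le\int F\,dP-\int F\,d\nu\le L\,W_1(P,\nu)\le L\sqrt{-2C\log P(A)} .
\]
This rearranges to the claim. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:test}}

Let $D$ be the diameter of $\Theta$, and let $\Theta_n$ be a maximal $1/n$-separated subset of $\Theta$. Every point of $\Theta$ is within $1/n$ of $\Theta_n$, and comparing volumes gives $|\Theta_n|\le(1+2Dn)^d$. Our test statistic is
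\[
\Lambda_n(y_1^n)=\max_{\vartheta\in\Theta_n,\ a\in\cX}\ \log\frac{p_\vartheta(y_1^n\mid a)}{p_{\theta_0}(y_1^n)} .
\]

\begin{lemma}
\label{lem:stat}
Under \ref{a1}--\ref{a5} and the upper bound in \ref{a6}, there is a constant $C_0$ such that, for all $n\ge1$ and $\theta\in\Theta$:
\begin{enumerate}[label=(\roman*)]
\item $\EE_{\theta_0}e^{\Lambda_n}\le S(1+2Dn)^d$;
\item $\Lambda_n$ is $L$-Lipschitz on $(\cY^n,d_{l_1})$;
\item $\EE_\theta\Lambda_n\ge nJ(\theta\mid\theta_0)-C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Bound the maximum by the sum. Each of the $S|\Theta_n|$ likelihood ratios has mean one.

(ii) By \ref{a3}, replacing $y_1^n$ by $\tilde y_1^n$ multiplies every term in \eqref{eq:lik}, and hence each sum, by at most $\exp\{\frac L2d_{l_1}(y_1^n,\tilde y_1^n)\}$. So $\log p_\vartheta(\cdot\mid a)$ and $\log p_{\theta_0}$ are $L/2$-Lipschitz, and $\Lambda_n$ is a maximum of $L$-Lipschitz functions. By \ref{a1} and Lemma \ref{lem:marton}, all these functions are integrable under every $\PP_\theta$.

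(iii) By \ref{a2}, we can fix $m\ge1$ with $Q_{\theta_0}^m(a,\cdot)\ge r_{\theta_0}/2$ for all $a$. We claim that
\begin{equation}
\label{eq:start}
p_{\theta_0}(y_1^n\mid a)\ge e^{-\beta}p_{\theta_0}(y_1^n),\qquad\beta=mL+\log2 .
\end{equation}
The two densities are the expectations of $\prod_{t\le n}g_{\theta_0}(y_t\mid X_t)$ for the chain started from $a$ and from $r_{\theta_0}$. Replace $X_t$ by the state $1$ in the factors with $t\le m$. By \ref{a3}, this changes each expectation by a factor between $e^{-mL/2}$ and $e^{mL/2}$. The product now depends only on $(X_t)_{t>m}$, so by the choice of $m$ the first expectation is at least half the second. This proves \eqref{eq:start}.

Choose $\vartheta\in\Theta_n$ within $1/n$ of $\theta$, and cut $Y_1^{bn}$ into $b$ blocks $U_1,\dots,U_b$ of length $n$. The upper bound in \eqref{eq:block} at $\vartheta$, the lower bound at $\theta_0$, and \eqref{eq:start} give
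\[
l_{bn}(\vartheta)-l_{bn}(\theta_0)\le\sum_{i=1}^b\{\Lambda_n(U_i)+\beta\}.
\]
Apply $\EE_\theta$, divide by $b$, and let $b\to\infty$ with $n$ fixed. By stationarity and \ref{a5},
\[
nJ(\theta\mid\theta_0)-nJ(\theta\mid\vartheta)\le\EE_\theta\Lambda_n+\beta .
\]
Since $nJ(\theta\mid\vartheta)\le\kappa_2$, we may take $C_0=\beta+\kappa_2$.
\end{proof}

We now define the tests. Since $n\epsilon_n$ is at least a positive multiple of $\sqrt n$, there is $j_0$ such that
\[
u:=\frac{\kappa_1nj\epsilon_n}{4}\ \ge\ \max\big\{C_0,\ \log S+d\log(1+2Dn)\big\}\qquad\text{for all }n\ge1,\ j\ge j_0 .
\]
Put $K=\min\{\kappa_1/(4D),\ \kappa_1^2/(32C_HL^2)\}$. If $j\epsilon_n>D$, there are no alternatives and we take $\phi_{n,j}=0$. Otherwise we take
\[
\phi_{n,j}=1\{\Lambda_n>2u\}.
\]
By Markov's inequality, part (i), and $j\epsilon_n\le D$,
\begin{equation}
\label{eq:typeI}
\EE_{\theta_0}(\phi_{n,j})\le e^{-u}=e^{-\kappa_1nj\epsilon_n/4}\le e^{-Kn\epsilon_n^2j^2}.
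\end{equation}
If $s=\|\theta-\theta_0\|_2>j\epsilon_n$, then part (iii) and \ref{a6} give $\EE_\theta\Lambda_n-2u\ge\kappa_1ns-3u\ge\kappa_1ns/4$. By part (ii), \ref{a1}, and Lemma \ref{lem:marton},
\[
\EE_\theta(1-\phi_{n,j})\le\exp\Big\{-\frac{(\kappa_1ns/4)^2}{2nC_HL^2}\Big\}\le e^{-Kns^2}.
\]
This proves \eqref{eq:test}. The test $\phi_{n,j_0}$ satisfies the second bound for every $j\ge j_0$. By \eqref{eq:typeI} its level is at most $e^{-\kappa_1nj_0\epsilon_n/4}$, so it satisfies the first bound as soon as $\epsilon_n\le\kappa_1j_0/(4Kj^2)$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:rate}}

This is the standard argument of \cite{GGV,GV}. Let $\tau_n=n\epsilon_n^2$ and $\tau=\inf_n\tau_n>0$, and fix a large integer $M$. Put $V=\int(F_\theta-\EE_{\theta_0}F_\theta)\,\Pi_n(d\theta\mid B_n)$. Jensen's inequality gives
\[
\EE_{\theta_0}|V|^k\le\tau_n^{k/2},\qquad\int e^{-F_\theta}\,\Pi_n(d\theta)\ge\Pi_n(B_n)\,e^{-\tau_n-V}.
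\]
Outside an event of probability at most $(M^2\tau_n)^{-k/2}$, the last integral is therefore at least $\Pi_n(B_n)e^{-(1+M)\tau_n}$. Also $\EE_{\theta_0}\{(1-\phi_{n,M})e^{-F_\theta}\}=\EE_\theta(1-\phi_{n,M})$. Fubini's theorem, \eqref{eq:test}, and \eqref{eq:prior} now yield
\[
\EE_{\theta_0}\Pi_n(\|\theta-\theta_0\|_2>M\epsilon_n\mid Y_1^n)\le e^{-KM^2\tau_n}+(M^2\tau_n)^{-k/2}+\sum_{j\ge M}e^{(1+M-Kj^2/2)\tau_n}.
\]
For large $M$ the right side is decreasing in $\tau_n$, so we may replace $\tau_n$ by $\tau$. The resulting bound is free of $n$ and tends to zero as $M\to\infty$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:bvm}}

We follow Le Cam's scheme of combining LAN with tests \cite[Section 10.2]{vdV}. All we need from the tests is that, for every $\gamma>0$, there are tests $\phi_n$ and constants $C,c>0$ with
\begin{equation}
\label{eq:need}
\limsup_n\EE_{\theta_0}(\phi_n)\le\gamma,\qquad
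\EE_\theta(1-\phi_n)\le Ce^{-cn\|\theta-\theta_0\|_2^2}\quad\text{for all }\theta\in\Theta\text{ once $n$ is large}.
\end{equation}
Theorem \ref{thm:test} gives this with $\epsilon_n=n^{-1/2}$, $j$ large, $c=K$, and $C=e^{Kj^2}$.

The two measures in \eqref{eq:bvm} have densities proportional to
\[
Z_n(h)=\frac{\pi(\theta_0+h/\sqrt n)}{\pi(\theta_0)}\,e^{l_n(\theta_0+h/\sqrt n)-l_n(\theta_0)},
\qquad
G_n(h)=e^{h^\top I_{\theta_0}\Delta_n-h^\top I_{\theta_0}h/2},
\]
where $Z_n(h)=0$ if $\theta_0+h/\sqrt n\notin\Theta$. Their total variation distance is at most $\int|Z_n-G_n|\,dh\big/\int G_n\,dh$, and $\int G_n\,dh\ge\int e^{-h^\top I_{\theta_0}h/2}\,dh>0$. Choose $M$ so that the event $A_n=\{\phi_n=0,\ \|\Delta_n\|_2\le M\}$ satisfies $\limsup_n\PP_{\theta_0}(A_n^c)\le2\gamma$; our tests take only the values $0$ and $1$.

Fix $h$. By LAN, $Z_n(h)-G_n(h)\to0$ in probability, and $Z_n(h)$ converges in law to a lognormal variable of mean one. Since $Z_n(h)\ge0$ and $\EE_{\theta_0}Z_n(h)\to1$, the sequence $Z_n(h)$ is uniformly integrable. As $G_n(h)$ is bounded on $A_n$, we obtain $\EE_{\theta_0}\{1_{A_n}|Z_n(h)-G_n(h)|\}\to0$. By \eqref{eq:need}, for large $n$ this expectation is at most
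\[
\frac{\max_\Theta\pi}{\pi(\theta_0)}\,Ce^{-c\|h\|_2^2}+e^{M\|I_{\theta_0}h\|_2-h^\top I_{\theta_0}h/2},
\]
which is integrable in $h$. Dominated convergence gives $\EE_{\theta_0}\{1_{A_n}\int|Z_n-G_n|\,dh\}\to0$. The upper limit of the expectation in \eqref{eq:bvm} is thus at most $2\gamma$, and $\gamma$ is arbitrary. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:bvm}}

It suffices to verify \eqref{eq:need}. We handle distant alternatives with $\Lambda_n$. For nearby ones we amplify a test of small constant error by repeating it on blocks, a device that goes back to Le Cam \cite{LC} for independent data.

\medskip\noindent\emph{Step 1: Alternatives near $\theta_0$.}
Let $\alpha=r_*/(2e)^2$ and $\xi\sim N_d(0,I_{\theta_0}^{-1})$, and choose $R$ with $\PP(\|\xi\|_2\ge R/2)<\alpha$. If $h_m\to h$, then condition (c) and Le Cam's third lemma \cite[Example 6.7]{vdV} show that $\Delta_m$ converges in law to $h+\xi$ under $\theta_0+h_m/\sqrt m$. By compactness of $\{R\le\|h\|_2\le2R\}$, there is therefore $m_0$ such that, for $m\ge m_0$, the test $1\{\|\Delta_m\|_2>R/2\}$ errs with probability at most $\alpha$ at $\theta_0$ and at every point of
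\[
\Gamma_m=\{\theta:\ R\le\sqrt m\,\|\theta-\theta_0\|_2\le2R\}.
\]
Enlarge $m_0$ so that these sets lie in the neighborhood in (b).

Apply this test to $b=\lfloor n/m\rfloor$ consecutive blocks of length $m$, and reject if at least half of them reject. Any convex combination of the $p_\theta(\cdot\mid a)$ is at most $p_\theta/r_*$. Hence, for $\theta\in\Gamma_m\cup\{\theta_0\}$, each block errs with conditional probability at most $\alpha/r_*=(2e)^{-2}$ given the earlier blocks. The vote errs only if at least $b/2$ blocks do, which has probability at most $2^b(2e)^{-b}\le e^{1-n/m}$. On $\Gamma_m$ this is at most $\exp\{1-n\|\theta-\theta_0\|_2^2/(4R^2)\}$.

Fix $M\ge1$ with $\sum_{i\ge0}e^{1-4^iM}\le\gamma$, and take the maximum of the votes over those $m\in\{m_0,4m_0,16m_0,\dots\}$ with $m\le n/M$. Its level is at most $\gamma$. For $n\ge Mm_0$, the corresponding sets $\Gamma_m$ cover the region
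\[
2R\sqrt{M/n}\le\|\theta-\theta_0\|_2\le\eta:=2R/\sqrt{m_0}.
\]
For $\|\theta-\theta_0\|_2<2R\sqrt{M/n}$, the second bound in \eqref{eq:need} is trivial once $C\ge e^{4cR^2M}$.

\medskip\noindent\emph{Step 2: Alternatives with $\|\theta-\theta_0\|_2\ge\eta$.}
On this set $J(\theta\mid\theta_0)\ge J_*$ for some $J_*>0$, by (a). By Lemmas \ref{lem:stat} and \ref{lem:marton}, the test $1\{\Lambda_n>nJ_*/2\}$ has level tending to zero and, once $nJ_*\ge4C_0$, Type II error at most $\exp\{-nJ_*^2/(32C_HL^2)\}$. Since $\|\theta-\theta_0\|_2\le D$, the maximum of this test and that of Step 1 satisfies \eqref{eq:need}. \hfill$\square$

\end{document}
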